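# The Price of Going Coordinate-wise: Divergence and Tight Convex Rates for the Diagonal NGN Step-size

Claude

*Autonomous unpublished manuscript*

## Abstract

The scalar NGN step-size does not diverge on smooth convex non-negative losses, whatever its hyperparameter $c$. Islamov et al. (2025) introduced a coordinate-wise version, NGN-D, and proved SGD-like guarantees for it under bounded gradient variance. We determine what remains on convex finite sums without that assumption. For every $c>0$, NGN-D diverges exponentially, almost surely, on a consistent least-squares problem with three samples. On interpolating problems with $L$-smooth losses, condition number $\kappa$ and batch size $b\le\kappa$, the largest safe constant hyperparameter is $cL=\Theta(\sqrt{b/\kappa})$. With single samples and interpolation, the best worst-case rates over all deterministic coordinate-wise schedules are $1-\Theta(\kappa^{-3/2})$ in the strongly convex case and $\Theta(K^{-2/3})$ after $K$ steps in the convex case. Both are polynomially worse than those of SGD. We also find the tight dependence on moderate noise and batch size, where for $b>1$ the lower bounds cover schedules $c_k\le1/L$ shared by all coordinates.

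## 1 Introduction

Polyak-type step-sizes use the current loss to decide how far to move, which reduces the need for tuning. The NGN rule of Orvieto and Xiao (2024) is a prominent example. On smooth convex non-negative losses it matches the rates of SGD when tuned, and it stays stable when it is not.

Since deep learning relies heavily on per-parameter step-sizes, Islamov et al. (2025) proposed applying the NGN formula to each partial derivative separately. This gives NGN-D and, with momentum and an RMSprop preconditioner, NGN-MDv2. For $c\le1/(2L)$ they prove that NGN-D has the guarantees of SGD on non-convex and Polyak–Łojasiewicz (PŁ) problems. These theorems assume uniformly bounded gradient variance, which typically fails for least squares. Their theorem for the scalar momentum method needs no such bound. One may therefore hope to remove the assumption for NGN-D too, and perhaps the restriction on $c$.

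Neither hope is justified. Consider the losses $f_i(x)=\frac12\langle a_i,x\rangle^2$ with

$$a_1=(5,-2,-2),\qquad a_2=(-2,5,-2),\qquad a_3=(-2,-2,5).$$

Single-sample SGD converges for every step-size below $2/33$, and scalar NGN converges for every $c$. The mean iterate of NGN-D, started at $(1,1,1)$, grows exponentially for every $c>1/80$. This includes values below $1/(2L)=1/66$, and worse conditioning pushes the threshold to zero.

We quantify this effect up to absolute constants. Our contributions are the following.

1. We show that NGN-D can diverge for every $c$, with or without momentum. Under interpolation, we find the order of its stability threshold for every batch size and condition number.
2. We prove convex guarantees for NGN-D without bounded variance, together with matching lower bounds. For single samples, the lower bounds cover every deterministic schedule. For larger batches, they cover common schedules bounded by $1/L$. The sublinear rate is tight when $b\le K^{2/3}$ and the interpolation error is at most $L\|x^0-x^*\|^2$.
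3. We show that, within a natural family of coordinate-wise Polyak rules, only SGD can avoid divergence. We also show that no fixed hyperparameters make NGN-MDv2 converge on all consistent least-squares problems.

## 2 Related Works

**Polyak and NGN step-sizes.** The stochastic Polyak step-size was analyzed by Loizou et al. (2021), and its bias outside interpolation by Orvieto et al. (2022). Schaipp et al. (2026) prove that scalar NGN is at least as stable as SGD, in a framework that excludes preconditioning. Proposition D.2 of arXiv:2612.46709 rules out a uniform one-step distance bound for uncapped Polyak steps on random coordinate blocks. To our knowledge, the only earlier guarantees for NGN-D are those of Islamov et al. (2025), and no lower bound was known.

**Biased coordinate-wise updates.** Nonlinear processing of stochastic gradients can prevent the convergence of Adam (Reddi et al., 2018) and SignSGD (Karimireddy et al., 2019). Ajalloeian and Stich (2020) study general biased oracles. The closest construction to ours is that of Beznosikov et al. (2023), who make Top-1 compression diverge on three symmetric quadratics in $\mathbb R^3$. Our first example borrows their symmetry. Their distortion has constant relative size, whereas that of NGN-D vanishes with $c$. This is what creates a threshold and new rates.

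**Mismatched Kaczmarz methods.** On single-sample least squares, NGN-D turns out to be a Kaczmarz-type method with a mismatched adjoint. Lorenz et al. (2018) study such methods through their mean iteration matrix, as we do in Appendix A.

| Method | No divergence for | Convex rate | Linear rate |
|---|---|---|---|
| SGD (Garrigos and Gower, 2023) | $cL<2$ | $O(1/K)$ | $1-\Omega(\kappa^{-1})$ |
| NGN (Orvieto and Xiao, 2024) | all $c$ | $O(1/K)$ | $1-\Omega(\kappa^{-1})$ |
| NGN-D **[this work]** | $cL$ up to $\Theta(\kappa^{-1/2})$ | $\Theta(K^{-2/3})$ | $1-\Theta(\kappa^{-3/2})$ |

*Table 1: Worst-case behavior with single samples under interpolation. Rates are for tuned $c$.*

## 3 The Design of NGN-D

### 3.1 The Update Rule

Given a batch $S_k$ with average loss $f_{S_k}$ and hyperparameters $c_{k,j}>0$, NGN-D sets

$$x^{k+1}=x^k-\Gamma_k\nabla f_{S_k}(x^k),\qquad \Gamma_k=\operatorname{diag}_j\left(\frac{c_{k,j}}{1+\frac{c_{k,j}}{2f_{S_k}(x^k)}(\nabla_jf_{S_k}(x^k))^2}\right).\tag{1}$$

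If the batch loss is zero, so is its gradient, and the step is zero. The original method has $c_{k,j}=c$, or $c_{k,j}=c_j$ in its analysis. The momentum version starts from $x^{-1}=x^0$ and reads

$$x^{k+1}=x^k-(1-\beta)\Gamma_k\nabla f_{S_k}(x^k)+\beta(x^k-x^{k-1}).\tag{2}$$

NGN-MDv2 is (2) with $c_{k,j}=c/(\varepsilon_0+(\hat v^k_j)^{1/2})$. Here $\hat v^k$ is the bias-corrected moving average of squared gradients, with parameter $\beta_2$.

### 3.2 What Can Go Wrong?

Take a single loss $\frac12r^2$ with residual $r=\langle a,x\rangle+s$. The residual cancels in the denominator of (1), and the update becomes affine:

$$x_j^+=x_j-\psi_{c_j}(a_j)\,r,\qquad \psi_c(t):=\frac{ct}{1+ct^2}.\tag{3}$$

Large entries of $a$ are damped more than small ones, so the step is rotated away from the gradient. In a narrow valley, the sample gradients are large and nearly cancel. Their rotated versions need not cancel, and the remainder can push the iterate up the valley.

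## 4 Theoretical Analysis of NGN-D

### 4.1 Problem Formulation and Notation

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$. The batches are independent uniform subsets of $[n]$ of size $b$.

**Assumption 1.** Every $f_i$ is non-negative, convex and $L$-smooth, and $f$ has a minimizer $x^*$.

Write $f^*=f(x^*)$, and let $\sigma^2_{\rm int}:=f^*-\frac1n\sum_i\inf f_i$ be the single-sample interpolation error. We consider two classes satisfying Assumption 1, with $d$ and $n\ge b$ arbitrary.

- $\mathcal S(L,\mu)$ consists of problems with $\sigma_{\rm int}=0$ and $f$ $\mu$-strongly convex. We set $\kappa=L/\mu$.
- $\mathcal C(L,R,\sigma)$ consists of problems and starting points with $\sigma_{\rm int}\le\sigma$ and $\|x^0-x^*\|\le R$.

A deterministic schedule $(c_{k,j})$ is *admissible* if either $b=1$, or $c_{k,j}=c_k\le1/L$ for all $k,j$. An *output* $\hat x$ is a convex combination of $x^0,\dots,x^K$ whose weights are independent of the batches. This covers the last iterate, weighted averages and a randomly chosen iterate.

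### 4.2 Divergence and Convergence Guarantees

**Theorem 1.** Let $b=1$ and $\kappa\ge108$. There are a consistent least-squares problem in $\mathcal S(L,\mu)$ with $n=d=3$ and a point $x^0\ne x^*$ with the following properties.

1. Every deterministic schedule satisfies $\|\mathbb Ex^k-x^*\|\ge(1-2\kappa^{-3/2})^k\|x^0-x^*\|$.
2. If $c_{k,j}=c_j\ge8/(L\sqrt\kappa)$, then $\|\mathbb Ex^k-x^*\|$ grows exponentially. When the $c_j$ are equal, this also holds for (2) with any $\beta\in[0,1)$.
3. If $c_{k,j}=c$ and $8/\sqrt\kappa\le cL\le1$, the iterates of (1) diverge exponentially almost surely. They also do so under every cyclic or reshuffled order.

Part 3 gives almost sure divergence on an $L$-smooth problem for every $c>0$. If $cL\le1$, take $\kappa$ large. Otherwise, apply it with the smaller smoothness constant $1/c$.

**Theorem 2 (strongly convex case).** Let $b\ge1$, $\tau:=\min\{1,\sqrt{b/\kappa}\}$ and $C:=5000$.

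1. If $c$ is constant and $cL\le\tau/8$, then on every problem in $\mathcal S(L,\mu)$,
$$\mathbb E\|x^k-x^*\|^2\le(1+b/8)(1-c\mu/8)^k\|x^0-x^*\|^2 .$$
2. If $c$ is constant and $cL\ge C\tau$, then $\|\mathbb Ex^k-x^*\|$ grows exponentially for some starting point and some quadratic problem in $\mathcal S(L,\mu)$ with $f^*=0$.
3. For some quadratic problem in $\mathcal S(L,\mu)$ and some $x^0\neq x^*$, every admissible schedule satisfies
$$\|\mathbb Ex^k-x^*\|\ge\tfrac12\max\{0,1-C\tau/\kappa\}^k\,\|x^0-x^*\|.$$

**Theorem 3 (convex case).** Let $\bar x$ be uniform on $\{x^0,\dots,x^{K-1}\}$. If $c$ is constant and $h:=cL\le1/4$, then on $\mathcal C(L,R,\sigma)$,

$$\mathbb Ef(\bar x)-f^*\le10\,b^{4h^2}e^{8h^3K/b}\left(\frac{LR^2}{hK}+\frac{(2h+4h^3K)\sigma^2}{b}\right).\tag{4}$$

Suppose moreover that $b\le K^{2/3}$ and $\sigma^2\le LR^2$. Then, with absolute constants,

$$\inf_{\substack{\text{admissible schedules}\\ \text{outputs }\hat x}}\ \sup_{\mathcal C(L,R,\sigma)}\ \big(\mathbb Ef(\hat x)-f^*\big)=\Theta\left(\frac{LR^2}{b^{1/3}K^{2/3}}+\frac{(LR^2)^{3/4}\sigma^{1/2}}{b^{1/4}\sqrt K}\right).\tag{5}$$

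A constant $c$ attains this rate, and one instance gives the lower bound for all admissible schedules.

Several consequences follow. $(i)$ The problem in Theorem 1 is smooth, PŁ and interpolating. Hence the SGD-like guarantees of Islamov et al. for NGN-D do not survive replacing bounded variance by interpolation, even if the constant in $c\le1/(2L)$ is reduced. $(ii)$ With admissible schedules, NGN-D needs batches of size $\Omega(\kappa)$ to reach the linear rate that SGD has with one sample. $(iii)$ The rate $O(1/\sqrt K)$ does hold on convex problems without bounded variance. However, SGD achieves $O(LR^2/K+\sqrt{LR^2\sigma^2/(bK)})$, so both terms of (5) are worse. In particular, mini-batching reduces the noise term only by $b^{1/4}$.

**Key Ingredients of the Proof.** The exponents can be anticipated as follows. Let $L=b=1$ and consider a valley of curvature $\epsilon^2$. In one step, the gradient contracts the position by a fraction of order $c\epsilon^2$, while the rotation expands it by a fraction of order $c^2\epsilon$. Stability requires $c\lesssim\epsilon$, and no choice of $c$ gains more than order $\epsilon^3$.

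To make this rigorous for all schedules, we build examples whose mean dynamics preserve the coordinate-wise order (Appendix A). With mini-batches the update is no longer affine. There we balance many identical samples against one rare sample, whose large loss nearly switches the rotation off (Appendix B). For the upper bounds, we add to the squared distance a multiple of the loss that may be as large as $b/4$. Its decrease pays for the rotation of the full gradient (Appendix C).

### 4.3 Would Another Coordinate-wise Rule Help?

For an odd continuous $\psi:\mathbb R\to\mathbb R$, consider the single-sample update

$$x_j^+=x_j-\sqrt{2f_i(x)}\;\psi\!\left(\nabla_jf_i(x)\big/\sqrt{2f_i(x)}\right),\tag{6}$$

with no step at zero loss. SGD has $\psi(t)=ct$ and NGN-D has $\psi=\psi_c$. The capped coordinate-wise Polyak step has $\psi(t)=t\min\{c,1/(2t^2)\}$. On non-negative $L$-smooth losses, only arguments in $[-\sqrt L,\sqrt L]$ occur.

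**Proposition 4.** Unless $\psi$ is linear on $[-\sqrt L,\sqrt L]$, there are a consistent least-squares problem with $L$-smooth losses and a starting point for which $\mathbb Ef(x^k)$ grows exponentially under (6).

**Proposition 5.** Fix $L,c,\varepsilon_0>0$ and $\beta,\beta_2\in[0,1)$. There are a strongly convex consistent least-squares problem with two $L$-smooth losses on $\mathbb R^2$ and a starting point such that single-sample NGN-MDv2 does not converge to the solution for any sequence of samples.

## 5 Conclusion and Future Work

Applying NGN to each coordinate removes its unconditional stability and slows its worst-case convex rates by polynomial factors. These are worst-case statements and do not contradict good performance on particular tasks.

We have not treated mini-batch schedules that vary across coordinates, or that vary in time and exceed $1/L$. The tight convex rate for $b>K^{2/3}$ or $\sigma^2>LR^2$ also remains open. Our results do not apply to NGN-MDv1, which uses one scalar NGN factor and which Islamov et al. found to be the more robust variant in experiments.

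## References

- A. Ajalloeian, S. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
- N. Bansal, A. Gupta. Potential-function proofs for gradient methods. *Theory of Computing*, 2019.
- A. Beznosikov, S. Horváth, P. Richtárik, M. Safaryan. On biased compression for distributed learning. *JMLR*, 2023.
- G. Garrigos, R. Gower. Handbook of convergence theorems for (stochastic) gradient methods. arXiv:2301.11235, 2023.
- R. Islamov, N. Ajroldi, A. Orvieto, A. Lucchi. Enhancing optimizer stability: momentum adaptation of the NGN step-size. arXiv:2508.15071, 2025.
- S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.
- N. Loizou, S. Vaswani, I. Laradji, S. Lacoste-Julien. Stochastic Polyak step-size for SGD. *AISTATS*, 2021.
- D. Lorenz, S. Rose, F. Schöpfer. The randomized Kaczmarz method with mismatched adjoint. *BIT*, 2018.
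- A. Orvieto, S. Lacoste-Julien, N. Loizou. Dynamics of SGD with stochastic Polyak stepsizes. *NeurIPS*, 2022.
- A. Orvieto, L. Xiao. An adaptive stochastic gradient method with non-negative Gauss-Newton stepsizes. arXiv:2407.04358, 2024.
- S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.
- F. Schaipp, R. Gower, A. Taylor. Step-size stability in stochastic optimization: a theoretical perspective. *ICML*, 2026.
- *Randomized subspace gradient descent without smoothness information: adapting to matrix smoothness.* arXiv:2612.46709.

# Appendix

Multiplying all losses by a constant and dividing the hyperparameters by it leaves (1) and (2) unchanged. We may therefore fix a convenient value of $L$ in Appendices A–C. Inequalities between vectors are entrywise. We write

$$\nu:=\frac{\sigma^2}{bLR^2},$$

so that the rate in (5) is $LR^2(b^{-1/3}K^{-2/3}+\nu^{1/4}K^{-1/2})$.

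## A Lower Bounds with Single Samples

For $|\epsilon|\le1/2$, let $A_\epsilon=(3+\epsilon)I-\mathbf 1\mathbf 1^\top\in\mathbb R^{3\times3}$, with rows $a_i$. Its eigenvalues are $\epsilon$, on $\mathbf 1$, and $3+\epsilon$. Also $\|a_i\|^2\le9$, so we take $L=9$. Define

$$\phi_c(\epsilon):=\psi_c(2+\epsilon)-2\psi_c(1)=\frac{c\,\big(\epsilon-c(2+\epsilon)(3+2\epsilon)\big)}{(1+c)(1+c(2+\epsilon)^2)}.$$

For $\epsilon>0$, the numerator is less than $c(\epsilon-6c)$ and the denominator exceeds one. Hence

$$\phi_c(\epsilon)\le\epsilon^2/24\ \text{ for all }c>0,\qquad \phi_c(\epsilon)<0\ \text{ for }c\ge\epsilon/6.\tag{7}$$

We also set

$$\alpha_c=(2+\epsilon)\psi_c(2+\epsilon)+2\psi_c(1),\qquad \alpha'_c=\psi_c(2+\epsilon)+(1+\epsilon)\psi_c(1).$$

Then $\alpha'_c>0$ and $\alpha_c-2\alpha_c'=\epsilon\phi_c(\epsilon)$. Since $t\psi_c(t)\le\min\{1,ct^2\}$, we have $\alpha_c\le\min\{3,9c\}$.

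**Lemma A.1.** For $f_i=\frac12\langle a_i,x\rangle^2$ and any deterministic schedule, $\mathbb Ex^{k+1}=T_k(\epsilon)\,\mathbb Ex^k$. The matrix $T_k(\epsilon)$ has non-negative entries, and its $j$-th row sums to $1-\epsilon\phi_{c_{k,j}}(\epsilon)/3$.

*Proof.* By (3), the $(j,l)$ entry is $\delta_{jl}-\frac13\sum_i\psi_{c_{k,j}}(a_{ij})a_{il}$. This equals $1-\alpha_{c_{k,j}}/3$ for $l=j$ and $\alpha'_{c_{k,j}}/3$ otherwise. ∎

### A.1 Proof of Theorem 1

Take the problem of Lemma A.1 with $\epsilon=\sqrt{27/\kappa}\le1/2$ and $x^0=\mathbf 1$. It has $x^*=0$ and $\mu=\epsilon^2/3=9/\kappa$. The example of the introduction is $2A_{1/2}$.

*Part 1.* Lemma A.1 and (7) give $\mathbb Ex^k\ge(1-\epsilon^3/72)^k\mathbf 1$, and $\epsilon^3/72\le2\kappa^{-3/2}$.

*Part 2.* We have $c_j\ge8/(9\sqrt\kappa)\ge\epsilon/6$. All row sums of the fixed non-negative matrix $T$ therefore exceed one, which gives exponential growth.

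With momentum and a common $c$, put $\eta=-\epsilon\phi_c(\epsilon)/3>0$. Then $\mathbb Ex^k=m_k\mathbf 1$, where

$$m_{k+1}-m_k=\beta(m_k-m_{k-1})+(1-\beta)\eta m_k,\qquad m_{-1}=m_0=1.$$

By induction, $m_{k+1}\ge(1+(1-\beta)\eta)m_k$.

*Part 3.* Consider the residuals $r=A_\epsilon x$, which start positive. Drawing sample $i$ multiplies $r_i$ by $1-\alpha_c\ge0$ and adds $\alpha_c'r_i$ to each other residual. Thus the residuals stay non-negative, a residual can decrease only when its own index is drawn, and their sum increases by $3\eta r_i$.

Take any block of steps containing all three indices. The residual that is largest at the start of the block is at least a third of the sum, and it does not decrease until it is drawn. So the block multiplies the sum by at least $1+\eta$.

Every epoch of a cyclic or reshuffled order is such a block. Under independent sampling, the disjoint consecutive triples that are such blocks have asymptotic frequency $2/9$, almost surely. ∎

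### A.2 The Lower Bound in (5) for $b=1$

Let $x^0=m_0\mathbf 1$ with $m_0=R/\sqrt3$. Both instances below have $x^*=0$ and $f(x)-f^*\ge\epsilon^2\|x\|^2/6$. We show that $\mathbb Ex^k\ge x^0/2$ for all $k\le K$. Then $\mathbb E\hat x\ge x^0/2$, and Jensen's inequality gives an error of at least $\epsilon^2R^2/24$. We use the instance corresponding to the larger term of (5).

*First term.* Take the problem of Lemma A.1 with $\epsilon=\frac12K^{-1/3}$. Then $(1-\epsilon^3/72)^K\ge1/2$, as required.

*Second term.* Let $\epsilon^2=\frac14\nu^{1/4}K^{-1/2}$ and $s=\sqrt2\sigma=\sqrt{54\nu}\,m_0$. Take the six losses $\frac12(\langle a,x\rangle+s)^2$, where $a$ ranges over the rows of $A_\epsilon$ and $A_{-\epsilon}$. These rows sum to zero, so

$$f(x)=\sigma^2+\tfrac1{12}\big(\|A_\epsilon x\|^2+\|A_{-\epsilon}x\|^2\big),\qquad \sigma_{\rm int}=\sigma.$$

By (3), the mean update is affine, with non-negative linear part $\frac12(T_k(\epsilon)+T_k(-\epsilon))$. If $\mathbb Ex^k\ge m\mathbf 1$ with $0\le m\le m_0$, then, writing $c=c_{k,j}$,

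$$\mathbb Ex_j^{k+1}\ge m-\tfrac16\Big[\epsilon m\big(\phi_c(\epsilon)-\phi_c(-\epsilon)\big)+s\big(\phi_c(\epsilon)+\phi_c(-\epsilon)\big)\Big].$$

The function $\gamma(t)=\psi_c(t)/t=(1/c+t^2)^{-1}$ decreases for $t>0$. With $\bar\gamma=\gamma(3/2)$, this gives

$$\phi_c(\epsilon)-\phi_c(-\epsilon)\le2\epsilon\bar\gamma,\qquad \phi_c(\epsilon)+\phi_c(-\epsilon)\le4(\bar\gamma-\gamma(1))=-5\bar\gamma\,\gamma(1)\le-5\bar\gamma^2 .$$

The bracket is therefore at most $2\epsilon^2m\bar\gamma-5s\bar\gamma^2\le\epsilon^4m_0^2/(5s)$. Over $K$ steps, the lower bound drops by at most

$$\frac{K\epsilon^4m_0^2}{30s}=\frac{m_0}{480\sqrt{54}}\le\frac{m_0}2.\qquad∎$$

## B Lower Bounds with Mini-batches

Let $d=2$, $n=2b$, $\delta=1/70$, $q=\delta/b$ and $0<\epsilon\le1/4$. We use the coordinates

$$\rho=2x_1-x_2,\qquad m=x_1+2x_2,\qquad\text{for which }\rho^2+m^2=5\|x\|^2.$$

Set $f_i=\frac12\rho^2$ for $i<n$, and

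$$f_n=\tfrac{1-\delta}2\rho^2+\tfrac\delta2(y-\rho)^2+\delta H(m).$$

Given $m_0>0$, we use two choices of $y=y(m)$ and $H$.

- **(I)** $y=\epsilon m$ and $H=0$.
- **(II)** $y=s>0$ and $H(m)=\epsilon s\big(\sqrt{m^2+m_0^2}-m_0\big)$, where $\delta\epsilon s\le m_0$.

All losses are non-negative and convex. Their Hessians in $(\rho,m)$ have norm at most $6/5$, so we take $L=6$. We start at $m=m_0$ and $\rho=qy(m_0)/2$.

**Lemma B.1.** For every deterministic schedule $c_k\le1/6$,

$$\mathbb Em_k\ge(1-7q\epsilon^3)^km_0\ \text{ in case (I)},\qquad \mathbb Em_k\ge m_0-7kq\epsilon^2s\ \text{ in case (II)}.$$

In case (I), a constant $c\in(10\epsilon,1/6]$ makes $\mathbb Em_k$ grow exponentially.

*Proof.* **One step.** Suppose $0<\rho\le y$, which holds initially. Let $\xi$ indicate whether $n\in S$, so that $\mathbb P(\xi=1)=1/2$. Put $u=\partial_\rho f_S$ and $z=\partial_mf_S$. Then

$$u=\rho-\xi qy,\qquad |z|\le\xi q\epsilon y,\qquad 2f_S=u^2+\xi q(1-q)y^2+2\xi qH(m),$$

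and $\nabla f_S=(2u+z,\,-u+2z)$.

With the value $f_S>0$ held fixed, $\Psi(v)=cv/(1+cv^2/(2f_S))$ is odd and $c$-Lipschitz. The update is

$$\rho^+=\rho-2\Psi(2u+z)-\Psi(u-2z),\qquad m^+=m-\Psi(2u+z)+2\Psi(u-2z).$$

Let $t=cu^2/(2f_S)\le c\le1/6$. Comparing with $z=0$ gives

$$|\rho^+-\rho+\theta u|\le4c|z|,\qquad |m^+-m-J|\le5c|z|,$$

where

$$\theta=\frac{4c}{1+4t}+\frac c{1+t}\in[3c,5c],\qquad J=\frac{6ctu}{(1+t)(1+4t)}.$$

We bound $J$ in three cases.

- If $\xi=0$, then $t=c$ and $u=\rho$, so $J\ge3c^2\rho$.
- If $\xi=1$ and $u\ge0$, then $J\ge0$.
- If $\xi=1$ and $u<0$, then $|u|\le qy$ and $t\le cq/(1-q)$. Hence $J\ge-7c^2q^2y\ge-c^2qy/10$.

Since $4c|z|\le c\xi qy$, we obtain

$$(1-5c)\rho+2c\xi qy\ \le\ \rho^+\ \le\ (1-3c)\rho+6cqy\ \le\ (1-2c)y,$$

$$m^+\ge m+3(1-\xi)c^2\rho-\xi qy\,(c^2/10+5c\epsilon).$$

In both (I) and (II), it follows that $y^+\ge(1-c)y$. Therefore $0<\rho^+\le y^+$, and these bounds hold at every step of every sample path.

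**Comparison.** Taking expectations,

$$\begin{aligned}\mathbb E\rho^+&\ge(1-5c)\,\mathbb E\rho+cq\,y(\mathbb Em),\\ \mathbb Em^+&\ge\mathbb Em+\tfrac32c^2\,\mathbb E\rho-\big(\tfrac1{20}c^2+\tfrac52c\epsilon\big)q\,y(\mathbb Em).\end{aligned}$$

Call the right-hand side $T_c(\mathbb E\rho,\mathbb Em)$. It is non-decreasing in both arguments, and for $Y=y(M)$,

$$T_c\big(qY/5,\ M\big)=\Big(qY/5,\ \ M+\tfrac14c(c-10\epsilon)\,qY\Big).\tag{8}$$

For all $c$ we have $\frac14c(c-10\epsilon)\ge-7\epsilon^2$. Define $M_0=m_0$ and $M_{k+1}=M_k-7q\epsilon^2y(M_k)$. The numbers $y(M_k)$ are positive and non-increasing. Induction with (8) gives $(\mathbb E\rho_k,\mathbb Em_k)\ge(qy(M_k)/5,M_k)$, which proves both bounds.

**Growth.** In case (I), $T_c$ is a matrix with positive entries. If $c>10\epsilon$, then (8) shows that $v=(q\epsilon/5,1)$ satisfies $T_cv\ge v$ and $T_cv\ne v$. Hence $T_c^2v\ge(1+\eta)v$ for some $\eta>0$. Since $(\mathbb E\rho_k,\mathbb Em_k)\ge m_0T_c^kv$, the claim follows. ∎

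### B.1 Proof of Theorem 2, Parts 2 and 3

In case (I),

$$f=\tfrac12\rho^2-\tfrac q2\rho y+\tfrac q4y^2\ \ge\ \tfrac14\rho^2+\tfrac{q(1-q)}4y^2\ \ge\ q\epsilon^2\|x\|^2.\tag{9}$$

So $f$ is a $2q\epsilon^2$-strongly convex quadratic with $x^*=0$ and $f^*=0$. If $\kappa\ge3360b$, the choice $\epsilon=\sqrt{210b/\kappa}\le1/4$ puts it in $\mathcal S(6,6/\kappa)$.

*Part 3.* For $b=1$, use Theorem 1 if $\kappa\ge108$. If $\kappa<108$, the claim is trivial because $C\tau/\kappa\ge1$.

Now let $b>1$. If $\kappa\ge3360b$, then $7q\epsilon^3=21\epsilon/\kappa\le305\tau/\kappa$. Lemma B.1 gives the claim, because $\|\mathbb Ex^k\|\ge\mathbb Em_k/\sqrt5$ and $\|x^0\|\le2m_0/\sqrt5$.

If $\kappa<3360b$, then $\tau\ge1/58$. Take $f_i(x)=\mu x^2/2$ on $\mathbb R$ for all $i$, with $x^0>0$. Then $x^{k+1}\ge(1-1/\kappa)x^k$, which suffices.

*Part 2.* If $cL\ge3$, take $f_i=\frac L2\|x\|^2$ on $\mathbb R^7$ for all $i$, with $x^0=\mathbf 1$. Each step multiplies $x$ by $1-cL/(1+cL/7)\le-1.1$.

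Otherwise $5000\tau\le cL<3$, so $\tau=\sqrt{b/\kappa}$ and $\kappa/3\ge3360b$. Use instance (I) with condition number $\kappa/3$, rescaled to smoothness $L/3$. It lies in $\mathcal S(L,\mu)$ and has $\epsilon=\sqrt{630}\,\tau$. The growth condition of Lemma B.1 becomes $60\sqrt{630}\,\tau<cL/3\le1$, which holds. ∎

### B.2 The Lower Bound in (5) for $b>1$

Take $m_0=R$. Again we use the instance corresponding to the larger term.

*First term.* Use (I) with $\epsilon=\frac14(b/K)^{1/3}$. Then $\|x^0\|\le R$ and $7q\epsilon^3K\le1/2$, so $\mathbb Em_k\ge R/2$ for $k\le K$. By (9) and Jensen's inequality, every output has error at least

$$q\epsilon^2R^2/20=\Omega\big(R^2b^{-1/3}K^{-2/3}\big).$$

*Second term.* If this term is the larger one, then $\nu^{1/4}K^{-1/2}\ge1/K$, so $\nu\ge K^{-2}$. Use (II) with

$$\epsilon=\tfrac14\nu^{-1/4}K^{-1/2}\le\tfrac14,\qquad s=2\sigma/\sqrt q .$$

Here $qs=2\sqrt{6\nu/70}\,R$ lies between $\frac12\sqrt\nu R$ and $\sqrt\nu R$. Using $\nu\le1/b$ and $b\le K^{2/3}$, we check the condition in (II):

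$$\delta\epsilon s=b\epsilon\,qs\le\tfrac14b^{3/4}K^{-1/2}R\le m_0 .$$

The objective is

$$f=\tfrac12(\rho-qs/2)^2+\tfrac q4(1-q/2)s^2+\tfrac q2H(m).$$

Thus $\|x^0-x^*\|=R/\sqrt5$ and $\sigma^2_{\rm int}\le f^*\le qs^2/4=\sigma^2$.

Since $7Kq\epsilon^2s\le\frac7{16}R$, Lemma B.1 gives $\mathbb Em_k\ge R/2$ for $k\le K$. The function $H$ is convex and increases on $[0,\infty)$, so every output has error at least

$$\tfrac q2H(R/2)\ \ge\ \frac{\epsilon\,qs\,R}{20}\ \ge\ \frac{\nu^{1/4}R^2}{160\sqrt K}.\qquad∎$$

## C Convergence of NGN-D

Let $L=1$ and $g^k=\nabla f_{S_k}(x^k)$. Define

$$X_k=\mathbb E\|x^k-x^*\|^2,\quad F_k=\mathbb Ef(x^k)-f^*,\quad G_k=\mathbb E\|g^k\|^2,\quad N_k=\mathbb E\|\nabla f(x^k)\|^2 .$$

As in Orvieto and Xiao (2024) and Islamov et al. (2025), we split the step-size into a constant and an $O(c^2)$ remainder. Potentials that combine the distance with a time-weighted loss are standard; see Bansal and Gupta (2019).

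**Lemma C.1.** If $\sigma_{\rm int}\le\sigma$, $c\le1/4$ and $0<w\le b/4$, then

$$X_{k+1}+wF_{k+1}\le\Big(1+\frac{2c^3}w\Big)X_k+(w-c)F_k+\frac{2c(c+w)}b\sigma^2 .$$

*Proof.* Every $1$-smooth function $\varphi$ that is bounded below satisfies $\|\nabla\varphi\|^2\le2(\varphi-\inf\varphi)$. Applied to $f_{S_k}\ge0$, this places the step-sizes in $[c/(1+c),c]$. So the step is $c(g^k-e^k)$, with $\|e^k\|\le c\|g^k\|$ and $\|g^k-e^k\|\le\|g^k\|$.

The variance of a batch mean is at most $1/b$ times the single-sample variance. Applying the same smoothness inequality to each $f_i$, and then to $f$, gives

$$N_k\le G_k\le\big(1-\tfrac1b\big)N_k+\tfrac2b(F_k+\sigma^2)\le2F_k+\tfrac2b\sigma^2.\tag{10}$$

Smoothness of $f$, the Cauchy–Schwarz inequality and (10) yield

$$F_{k+1}\le F_k-cN_k+\tfrac32c^2G_k\le F_k-\tfrac c2G_k+\tfrac{2c}b(F_k+\sigma^2).\tag{11}$$

Convexity, Young's inequality and (10) yield

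$$\begin{aligned}X_{k+1}&\le X_k-2cF_k+2c^2\sqrt{G_kX_k}+c^2G_k\\&\le\Big(1+\frac{2c^3}w\Big)X_k-(2c-2c^2)F_k+\frac{wc}2G_k+\frac{2c^2}b\sigma^2 .\end{aligned}$$

Add $w$ times (11). The terms in $G_k$ cancel, and $2c^2+2cw/b\le c$ gives the claim. ∎

### C.1 Proof of Theorem 2, Part 1

Take $w=\min\{b,\kappa\}/4$. The hypothesis reads $c^2\le w\mu/16$, so $2c^3/w\le c\mu/8$. Since $F_k\ge\mu X_k/2$ and $\mu w\le1$, Lemma C.1 with $\sigma=0$ gives

$$X_{k+1}+wF_{k+1}\le(1-c\mu/8)X_k+(w-c/2)F_k\le(1-c\mu/8)(X_k+wF_k).$$

Finally, $wF_0\le bX_0/8$. ∎

### C.2 Proof of (4) and the Upper Bound in (5)

Set $W=\min\{2c^3K,b/4\}$, $w_k=\min\{ck/2,W\}$ and $V_k=X_k+w_kF_k$. Apply Lemma C.1 with $w=w_{k+1}\le w_k+c/2$:

$$V_{k+1}\le\Big(1+\frac{2c^3}{w_{k+1}}\Big)V_k-\frac c2F_k+\frac{2c(c+W)}b\sigma^2 .$$

Let $P=\prod_{k=1}^K(1+2c^3/w_k)$. Every partial product lies in $[1,P]$. Unrolling, with $V_K\ge0$ and $V_0\le R^2$, gives

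$$\frac1K\sum_{k<K}F_k\le2P\left(\frac{R^2}{cK}+\frac{2(c+W)\sigma^2}b\right).$$

The inequality $w_k<W$ forces $k<b/(2c)$. Therefore

$$\log P\le\frac{2c^3K}W+4c^2\Big(1+\log\frac b{2c}\Big)\le1+\frac{8c^3K}b+4c^2\log b+\frac12,$$

where we used $1+\log\frac1{2c}\le\frac1{2c}$ and $c\le1/4$. Since $e^{3/2}\le5$ and $W\le2c^3K$, this proves (4).

For (5), choose

$$c=\min\Big\{\frac1{4\sqrt{\log(eb)}},\ \Big(\frac bK\Big)^{1/3},\ \nu^{-1/4}K^{-1/2}\Big\},$$

omitting the last entry if $\nu=0$. The prefactor in (4) is then bounded by an absolute constant. As $\nu\le1$, both $c\nu$ and $c^3K\nu$ are at most $\nu^{1/4}K^{-1/2}$. Also,

$$\frac1{cK}\le\frac{4\sqrt{\log(eb)}}K+b^{-1/3}K^{-2/3}+\nu^{1/4}K^{-1/2}.$$

The first summand is at most a constant times the second, because $\sqrt{\log(eb)}=O(b^{1/6})$ and $b^{1/2}\le K^{1/3}$. Together with Appendices A.2 and B.2, this proves Theorem 3. ∎

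## D Other Coordinate-wise Rules

### D.1 Proof of Proposition 4

Suppose that for each $t\in(0,\sqrt L)$, the identity $\psi(t)=N\psi(t/N)$ holds for all sufficiently large integers $N$. If $t/t'$ is rational, then $t/N=t'/N'$ for arbitrarily large $N,N'$. Hence $\psi(t)/t=\psi(t')/t'$. By continuity and oddness, $\psi$ is linear on $[-\sqrt L,\sqrt L]$.

If $\psi$ is not linear, we can therefore find $t$ and $N$ with $t^2(1+1/N)<L$ and $\Delta:=\psi(t)-N\psi(t/N)\ne0$. Let $n=d=N+1$ and $f_i=\frac12\langle a_i,x\rangle^2$, where $a_i$ has entry $t+\epsilon$ in position $i$ and $-t/N$ elsewhere.

Since $\psi$ is odd, (6) reads $x_j^+=x_j-\psi(a_{ij})\langle a_i,x\rangle$. From $x^0=\mathbf 1$ we get

$$\mathbb Ex^k=\Big(1-\frac\epsilon n\big(\psi(t+\epsilon)-N\psi(t/N)\big)\Big)^k\mathbf 1 .$$

For small $\epsilon$ of sign opposite to $\Delta$, the losses are $L$-smooth and the factor exceeds one. Since $f(m\mathbf 1)=\epsilon^2m^2/2$, Jensen's inequality concludes the proof. ∎

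### D.2 Proof of Proposition 5

Let $\bar c=c/\varepsilon_0$. We use two properties of the preconditioner: $c_{k,j}\le\bar c$ always, and $c_{k,j}\to\bar c$ if the sampled gradients tend to zero.

Put $\zeta=\sqrt\beta$, and choose $\omega>0$ with $5\omega^2\le L$ and $5\bar c\omega^2<(1-\zeta)^2$. Let $A$ have rows

$$a_1=\omega(2,-1),\qquad a_2=\tfrac\omega2(-2,1+\epsilon),\qquad 0<\epsilon<1,$$

and let $f_i=\frac12\langle a_i,x\rangle^2$. The matrix $A$ is invertible, and $Ax>0$ implies $x>0$.

Let $p_i=\psi_{\bar c}(a_i)$, applied entrywise, and $h=\bar c\omega^2$. In the limit $\epsilon\to0$,

$$\left|\frac{p_{11}}{p_{12}}\right|=\frac{2(1+h)}{1+4h}<\frac{2(1+h/4)}{1+h}=\left|\frac{p_{21}}{p_{22}}\right|.$$

Fix $\epsilon$ small enough to preserve the strict inequality. Choose $\lambda$ strictly between the two ratios. Then $\ell=(1,\lambda)>0$ satisfies $\langle\ell,p_i\rangle<0$ for $i=1,2$.

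Start from any $x^0$ with $Ax^0>0$, and let $r^k=Ax^k$. If sample $i$ is drawn at step $k$, then (2) gives

$$r^{k+1}-\zeta r^k=\zeta(r^k-\zeta r^{k-1})+(1-\zeta)^2r^k-(1-\beta)\,r_i^k\,A\Gamma_ka_i .$$

The $i$-th entry of $A\Gamma_ka_i$ is at most $5\bar c\omega^2<(1-\zeta)^2$, and the other entry is negative. By induction, $r^k>\zeta r^{k-1}\ge0$ for all $k\ge0$. Since $\beta\le\zeta$, the vector $z^k=x^k-\beta x^{k-1}$ satisfies $Az^k>0$. Hence $\langle\ell,z^k\rangle>0$. Moreover,

$$\langle\ell,z^{k+1}\rangle=\langle\ell,z^k\rangle-(1-\beta)\,r_i^k\,\langle\ell,\Gamma_ka_i\rangle .$$

If $x^k\to0$, then $c_{k,j}\to\bar c$, so $\langle\ell,\Gamma_ka_i\rangle<0$ for the sampled index at all large $k$. The positive sequence $\langle\ell,z^k\rangle$ is then eventually increasing, which contradicts $z^k\to0$. ∎
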